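\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rmax}{r_{\max}}

\title{Robo-advising: A Short Proof of Near-Optimality\\ via Loss Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Alsabah, Capponi, Ruiz Lacedelli and Stern that their robo-advisor is nearly optimal in all but polynomially many periods. The proof counts the periods in which the investor loses utility, and then applies Markov's inequality. It needs no escape probabilities, no division of time into blocks, and no Chernoff bound. The conclusion is also stronger. It holds for all accuracy levels at once, and it replaces the factor $\tau^2N$ by $\tau(N+\tau)$, where $\tau$ is the evaluation horizon and $N$ is the budget of solicitations.
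\end{abstract}

\section{Introduction}

A robo-advisor has to invest for a client whose attitude to risk it does not know. \citet{ACRS} propose to learn this attitude from the client's own portfolio choices. Their algorithm asks her to choose $C(s)$ times in each market state $s$, and afterwards invests on its own in that state. Their main result (Theorem~4.1 in their paper) compares the algorithm with an omniscient advisor over windows of $\tau$ periods. With probability at least $1-2\delta$, the difference in value exceeds $\epsilon$ in only
\begin{equation}\label{eq:original}
O\left(\frac{\tau^2\,\rmax\sum_s C(s)}{\epsilon}\,\ln\frac1\delta\right)
\end{equation}
periods, where $\rmax$ bounds the rewards.

We prove this result by bounding the \emph{sum} of the value differences. If the algorithm's estimates are right, it loses utility only when it asks, hence at most $N=\sum_sC(s)$ times. Each loss falls in at most $\tau$ windows, so the realized losses of all windows have a small total. The value differences are conditional expectations of these window losses, and one chain of inequalities carries the bound over to them. The complete argument fits on a page and quotes no result beyond the union bound, Markov's inequality and the tower property.

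Section~\ref{sec:lit} compares our proof with earlier ones. Section~\ref{sec:model} recalls the model, Section~\ref{sec:main} states the algorithm and its guarantee, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:inf} treats discounted rewards.

\section{Literature Review}\label{sec:lit}

The closest work is the original proof of \citet{ACRS}, and we know of no other proof of their theorem. It follows the PAC-MDP (probably approximately correct in Markov decision processes) method of \citet{KS}, \citet{Kakade} and \citet{SLL}, in three stages. A decomposition over paths bounds the value difference by the probability of escaping from the states already learned (their Lemma~4.1). Periods are then classified by whether this probability is small or large. Finally, windows with a large escape probability are treated as coin tosses, and a Chernoff--Hoeffding bound is quoted (their Lemma~A.1). The windows overlap and the tosses are dependent, so the last stage needs a further argument when written in full. \citet{Dong} give one in their analysis of Q-learning: they split time into residue classes, apply the Azuma--Hoeffding inequality in each class, and take a union bound over classes. Our proof uses none of these stages. Overlap and dependence cause no difficulty in it, because expectation is linear.

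Our work also draws on the literature on regret. Writing a value difference as an expected sum of one-period losses is standard \citep{KL,Dong}. \citet{LiuSu} sum realized shortfalls over overlapping windows to relate them to regret, and \citet{HZG} take the sum of value differences as their performance measure. Guarantees that hold for all $\epsilon$ at once are the subject of \citet{DLB}.

Lemma~\ref{lem:halving} and its proof are classical. They are the bounded case of the Garsia--Neveu inequality for increasing processes \citep{Garsia,Neveu}; see also \citet{KM}. Our contribution is to observe that, once the losses are suitably truncated, this elementary fact replaces the entire escape argument.

\section{Model}\label{sec:model}

We recall the model of \citet{ACRS}.

\subsection{System States and Actions}

The market state $s_t$ is a Markov chain on a finite set $\cS$. Its transition probabilities $\Prob(s'\mid s)$ are unaffected by anything the investor or the advisor does. In each period the advisor either selects a portfolio from a finite list or asks the investor to select one. Being asked costs her $\kappa>0$.

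\subsection{Investor's Behavior}

In state $s$ the investor has risk aversion $\theta_s$, an element of a finite set $\Theta\subset\mathbb R$. The vector $\theta=(\theta_s)_{s\in\cS}$ is fixed and hidden from the advisor. Under risk aversion $x$, portfolio $a$ has utility $u(x,s,a)$, and $g(x,s)$ denotes the portfolio of highest utility. The map $g(\cdot,s)$ is one-to-one. When asked in state $s$, the investor draws $\tilde\theta$ from a distribution $\mathcal B_s$ on $\Theta$ with mean $\theta_s$, independently of the market and of her other draws. She then selects $g(\tilde\theta,s)$, which reveals $\tilde\theta$.

\subsection{Robo-Advisor Policy}

If portfolio $a$ is selected in period $t$, the reward $r_t$ is $u(\theta_{s_t},s_t,a)$, less $\kappa$ if the investor was asked. For every state and action, the reward is at most $\rmax>0$ in absolute value. The history $h_t$ consists of $s_1,\dots,s_t$ and the actions of both parties before period $t$. The value over $\tau\geq1$ periods of the policy $\cP_t$ that the advisor follows from period $t$ onward is
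\[
V^{\cP_t}_\tau(h_t,\theta):=\E[\,r_t+\dots+r_{t+\tau-1}\mid h_t\,].
\]
Since asking is costly, the largest reward available in state $s$ is $u^*(s):=\max_a u(\theta_s,s,a)$. The Bellman equation of the omniscient advisor therefore reads
\begin{equation}\label{eq:bellman}
V^*_\tau(s,\theta)=u^*(s)+\sum_{s'}\Prob(s'\mid s)\,V^*_{\tau-1}(s',\theta),\qquad V^*_0=0 .
\end{equation}
We call $\Delta_t:=V^*_\tau(s_t,\theta)-V^{\cP_t}_\tau(h_t,\theta)$ the \emph{value gap} in period $t$.

\section{Near-Optimal Rewards}\label{sec:main}

\subsection{Algorithm}

Given some draws revealed in state $s$, their \emph{rounded average} is the element of $\Theta$ nearest to their mean, with ties broken by a fixed rule.

\begin{alg}[\citealp{ACRS}]\label{alg:main}
The input is a budget $C(s)$ for each state $s$. In period $t=1,2,\dots$:
\begin{enumerate}
\item If the investor has been asked fewer than $C(s_t)$ times in state $s_t$, ask her.
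\item Otherwise, select $g(\bar\theta_{s_t},s_t)$, where $\bar\theta_s$ is the rounded average of the $C(s)$ draws revealed in state $s$.
\end{enumerate}
\end{alg}

The algorithm makes no use of the terminal date $T$. We let it run forever and count over all periods, which covers every $T$.

\subsection{Sample Complexity Analysis}

\begin{defn}\label{def:f}
The \textbf{sample complexity function} $f(s,\delta)$ is the least positive integer with the following property. For every $d\geq f(s,\delta)$ and every value of $\theta_s$, the rounded average of $d$ draws in state $s$ equals $\theta_s$ with probability at least $1-\delta$.
\end{defn}

The next lemma passes from a sum of random variables to the sum of their conditional expectations. It does not require $X_t$ to be known at time $t$.

\begin{lem}\label{lem:halving}
Let $X_1,X_2,\dots$ be nonnegative random variables with $\sum_tX_t\leq B$ for a constant $B>0$. Then, for every integer $k\geq0$,
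\[
\Prob\Big(\sum_t\E[X_t\mid h_t]>2Bk\Big)\leq2^{-k}.
\]
\end{lem}

We can now state the guarantee.

\begin{thm}\label{thm:main}
Let $0<\delta<1/2$. Run Algorithm~\ref{alg:main} with $C(s)=f(s,\delta/|\cS|)$, and set $N:=\sum_sC(s)$. With probability at least $1-2\delta$,
\begin{equation}\label{eq:sum}
\sum_{t\geq1}\Delta_t\leq4\,\rmax\,\tau(N+\tau)\Big\lceil\log_2\frac1\delta\Big\rceil .
\end{equation}
On this event, for every $\epsilon>0$, the inequality
\[
V^{\cP_t}_\tau(h_t,\theta)\geq V^*_\tau(s_t,\theta)-\epsilon
\]
fails in at most
\begin{equation}\label{eq:count}
\frac{4\,\rmax\,\tau(N+\tau)}{\epsilon}\Big\lceil\log_2\frac1\delta\Big\rceil
\;\leq\;\frac{24\,\tau^2\,\rmax\sum_sC(s)}{\epsilon}\,\ln\frac1\delta
\end{equation}
periods.
\end{thm}

The right side of \eqref{eq:count} is \eqref{eq:original} with an explicit constant, and the original statement is vacuous for $\delta\geq1/2$. Theorem~\ref{thm:main} thus contains the theorem of \citet{ACRS}, with the same algorithm, budgets and confidence level. The left side of \eqref{eq:count} improves on it by a factor of order $\min\{N,\tau\}$.

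One may prefer to cut each window at the terminal date, so that the values in period $t$ refer to $\min\{\tau,T-t+1\}$ remaining periods. By identity \eqref{eq:gap} below, shortening a window can only decrease its gap. The theorem therefore holds under this convention too.

The term $N+\tau$ comes from the one delicate point in the proof. Even on a run in which every estimate turns out right, $\Delta_t$ averages over futures in which some estimate is wrong and losses keep recurring. We therefore cannot assume inside the expectation that there are at most $N$ losses. Instead, we discard a window if more than $N$ losses have occurred \emph{before it starts}. This can be read off from $h_t$, and it admits at most $\tau$ additional losses.

\section{Concluding Remarks and Future Developments}\label{sec:concl}

The proof uses only one property of Algorithm~\ref{alg:main}: with probability at least $1-\delta$, it earns less than $u^*(s_t)$ in at most $N$ periods. Bound \eqref{eq:sum} holds for every advisor with this property. To analyze an advisor that stops asking adaptively, or pools answers across states, it is thus enough to count its solicitations and its errors.

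\newpage
\appendix
\section*{Appendix}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:halving}]
Write $Y_t:=\E[X_t\mid h_t]\geq0$ and $Y:=\sum_tY_t$. Fix $x\geq0$ and let $J_t:=\one\{Y_1+\dots+Y_t>x\}$, which is a function of $h_t$. Then
\[
2B\,\Prob(Y>x+2B)\;\leq\;\E\sum_tJ_tY_t\;=\;\E\sum_tJ_tX_t\;\leq\;B\,\Prob(Y>x).
\]
The first step is Markov's inequality: the terms $Y_t$ with $J_t=0$ form an initial segment of sum at most $x$, so $\sum_tJ_tY_t\geq Y-x$. The second is the tower property, applied term by term. The third holds because $\sum_tX_t\leq B$ and every $J_t$ vanishes when $Y\leq x$. Thus $\Prob(Y>x+2B)\leq\frac12\Prob(Y>x)$. Apply this with $x=0,2B,\dots,2B(k-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell_t:=u^*(s_t)-r_t\in[0,2\rmax]$ be the \emph{loss} in period $t$. Actions do not move the market, so iterating \eqref{eq:bellman} gives $V^*_\tau(s_t,\theta)=\E[u^*(s_t)+\dots+u^*(s_{t+\tau-1})\mid h_t]$. Hence
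\begin{equation}\label{eq:gap}
\Delta_t=\E[\,\ell_t+\dots+\ell_{t+\tau-1}\mid h_t\,]\geq0 .
\end{equation}

Let $I_t$ be the indicator that at most $N$ of $\ell_1,\dots,\ell_{t-1}$ are nonzero, and set
\[
X_t:=I_t\,(\ell_t+\dots+\ell_{t+\tau-1}).
\]
Only the first $N+\tau$ nonzero losses can contribute to any $X_t$, and each contributes for at most $\tau$ values of $t$. So on every run $\sum_tX_t\leq B:=2\rmax\tau(N+\tau)$. Since $I_t$ is a function of $h_t$, we have $\E[X_t\mid h_t]=I_t\Delta_t$. By Lemma~\ref{lem:halving}, with probability at least $1-\delta$,
\begin{equation}\label{eq:truncated}
\sum_tI_t\Delta_t\leq2B\lceil\log_2(1/\delta)\rceil .
\end{equation}

We may regard the investor's $C(s)$ draws in each state as made in advance, whether or not they are ever requested. By Definition~\ref{def:f} and the union bound, with probability at least $1-\delta$ we have $\bar\theta_s=\theta_s$ for all $s$. In that case the loss is zero whenever the algorithm does not ask. It asks at most $N$ times, so every $I_t$ equals $1$. Together with \eqref{eq:truncated}, this gives \eqref{eq:sum} with probability at least $1-2\delta$.

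The gaps are nonnegative, so at most $\epsilon^{-1}\sum_t\Delta_t$ of them exceed $\epsilon$. This yields the left side of \eqref{eq:count}. The inequality in \eqref{eq:count} follows from $N+\tau\leq2N\tau$ and from $\lceil\log_2(1/\delta)\rceil\leq2\log_2(1/\delta)\leq3\ln(1/\delta)$.
\end{proof}

\section{The Infinite-Horizon Case}\label{app:inf}

For a discount factor $0\leq\gamma<1$, the values of the algorithm and of the omniscient advisor are
\[
V^{\cP_t}(h_t,\theta)=\E\Big[\sum_{i\geq0}\gamma^ir_{t+i}\,\Big|\,h_t\Big],
\qquad
V^*(s_t,\theta)=\E\Big[\sum_{i\geq0}\gamma^iu^*(s_{t+i})\,\Big|\,h_t\Big].
\]
The same proof applies directly, without approximation by a finite horizon.

\begin{thm}\label{thm:disc}
Theorem~\ref{thm:main} holds for the discounted values, with $\tau$ replaced by $1/(1-\gamma)$ in \eqref{eq:sum} and \eqref{eq:count}.
\end{thm}

\begin{proof}
Now $\Delta_t=\E[\sum_{i\geq0}\gamma^i\ell_{t+i}\mid h_t]$, and we set $X_t:=I_t\sum_{i\geq0}\gamma^i\ell_{t+i}$. If $I_t\ell_{t+i}\neq0$, then $\ell_{t+i}$ is among the first $N+i+1$ nonzero losses. Therefore
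\[
\sum_tX_t=\sum_{i\geq0}\gamma^i\sum_tI_t\ell_{t+i}
\leq2\rmax\sum_{i\geq0}\gamma^i(N+i+1)
=\frac{2\rmax}{1-\gamma}\Big(N+\frac1{1-\gamma}\Big).
\]
Take $B$ to be the right side. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

This recovers Theorem~C.1 of \citet{ACRS} and removes the factor $\ln\frac{\rmax}{\epsilon(1-\gamma)}$ from their bound.

\end{document}
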